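# Averaging Makes It Simple: Dependent Differential Privacy from Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dependent differential privacy (DDP) protects a tuple whose modification also affects other tuples. The main theorem of Liu, Chakraborty and Mittal (NDSS 2016) asserts that Laplace noise, calibrated with pairwise dependence coefficients, gives ε-DDP for every query. As printed, the theorem is false: a counting query on two tuples refutes it. We prove a corrected theorem for every query and every joint distribution. The proof has two steps and uses only the triangle inequality, linearity of expectation and Jensen's inequality. It yields the printed theorem unchanged for a class of queries that includes identity, sum, difference and product queries. It yields the theorem for all queries once the coefficients measure distance through the query. It also shows that the unmodified mechanism always gives 2ε-DDP, and we show that the factor 2 is optimal.**

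## I. Introduction

Statistics about a group reveal information about its members. Differential privacy limits this by adding noise that masks the change of one tuple [3]. When tuples are dependent, a person's value is also reflected in other people's tuples, and hiding it can take more noise [7].

Liu, Chakraborty and Mittal [9] formalized this goal as dependent differential privacy and proposed the *dependent perturbation mechanism* (DPM). The mechanism weights the sensitivity of each tuple by a pairwise dependence coefficient and adds up the results. Their main theorem [9, Theorem 9] states that this suffices for every query.

Their argument analyzes the identity query on two tuples and then makes two extensions [9, Appendix E]. The first treats a fractional change in a tuple as causing at most the same fractional change in the query. This is false for general queries, and so is the theorem. The second adds the contributions of different tuples. This needs justification, because the coefficients are logarithms of exponential moments, which need not add for dependent variables.

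Our approach is to bound the *denominator* of the likelihood ratio by Jensen's inequality. Only first moments then appear, and these add under any dependence. Our contributions are as follows.

- **Inference Attack:** We refute the printed theorem, so no proof of it at its stated strength can exist (Section IV).
- **A Two-Step Proof:** We prove a corrected theorem with no assumption on the form of the query or on the joint distribution (Theorem 1). The proof uses no result of [9].
- **Guarantees for DPM:** We deduce the printed theorem whenever the first extension is valid, a repaired version for all queries, and a sharp 2ε guarantee for the unmodified mechanism (Corollary 1).

## II. Preliminaries

### A. Queries and Laplace Noise

A database is a vector $D=[D_1,\dots,D_n]$ in a product domain $\mathcal D_1\times\dots\times\mathcal D_n$. A query $Q$ is a nonconstant map from this domain to $\mathbb R^q$. We write $\|\cdot\|$ for the $\ell_1$ norm. The sensitivity of $Q$ to tuple $j$, assumed finite, is

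$$\Delta Q_j=\sup\{\|Q(z)-Q(z')\| : z,z' \text{ agree outside position } j\}.$$

The Laplace mechanism $\mathcal A(D)=Q(D)+Lap(\sigma)$ adds independent noise of scale $\sigma>0$ to each coordinate. On a random database $X$, its output has density

$$p_X(s)=(2\sigma)^{-q}\;\mathbb E\, e^{-\|s-Q(X)\|/\sigma}. \tag{1}$$

Like [9], we use discrete data distributions. The proofs apply unchanged to continuous ones, provided the functions being averaged are measurable.

### B. The Dependent Perturbation Mechanism

Let $D$ have a known joint distribution. Each index $i$ comes with a set $C_i\ni i$ of at most $L$ indices, listing the tuples that may change when $D_i$ is modified.

For DPM, each $\mathcal D_j$ is a subset of $\mathbb R^m$ with diameter $0<\Delta D_j<\infty$. Let

$$f_j(u)=\sup_{v\in\mathcal D_j}\|u-v\|$$

be the distance from $u$ to the farthest point of the domain. The *dependence coefficients* [9, Eq. 18] are $\rho_{ii}=1$ and, for $j\ne i$,

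$$\rho_{ij}=\frac{\tau}{\Delta D_j}\,\sup_b\,\log\mathbb E\left[e^{f_j(D_j)/\tau}\,\middle|\,D_i=b\right]. \tag{2}$$

DPM is the Laplace mechanism with scale $\sigma=DS^Q/\epsilon$, where

$$DS^Q=\max_i\sum_{j\in C_i}\rho_{ij}\,\Delta Q_j. \tag{3}$$

In [9] the parameter $\tau$ is $\sigma$ itself. Appendix A shows that this choice is always possible. Our positive results hold for every $\tau>0$.

## III. Adversarial Model

The adversary knows the distribution and wants to distinguish two possible values of $D_i$. Modifying $D_i$ redraws the tuples in $C_i$ and leaves the rest unchanged. The following are Definitions 3 and 4 of [9], with probabilities computed as in that paper's Example 1 and Section VI-B.

**Definition 1.** *Random databases $X,Y$ are* dependent neighbors at $i$ *if they hold the same fixed values outside $C_i$, and on $C_i$ they have distributions $P(D_{C_i}\mid D_i=a)$ and $P(D_{C_i}\mid D_i=b)$, respectively, for some $a,b$.*

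**Definition 2.** *A mechanism $\mathcal A$ gives $\epsilon$-DDP if, for all dependent neighbors $X,Y$ and all measurable sets $S$,*

$$P(\mathcal A(X)\in S)\le e^{\epsilon}\,P(\mathcal A(Y)\in S). \tag{4}$$

Theorem 9 of [9] is the assertion that DPM gives $\epsilon$-DDP for every query.

## IV. Inference Attack: The Printed Theorem Fails

### A. A Counting Query

*Example 1:* Let $n=L\ge2$, let every $C_i$ contain all indices, and fix $0<\eta<1$. Each tuple has domain $\{-1,-\eta,\eta,1\}$. Put $D_j=BU_j$, where $B,U_1,\dots,U_L$ are independent, $B$ is a uniform sign, and $U_j$ equals $1$ with probability $\eta$ and equals $\eta$ otherwise. Let $Q$ count the positive tuples.

Here $\Delta Q_j=1$, $\Delta D_j=2$ and $f_j(D_j)=1+U_j$. For $j\neq i$, Eq. 2 gives

$$\rho_{ij}=\rho:=\frac\tau2\log\left(\eta\, e^{2/\tau}+(1-\eta)\,e^{(1+\eta)/\tau}\right)<1.$$

However, $D_1=-1$ forces $Q=0$, while $D_1=1$ forces $Q=L$. The output is nonpositive with probability $\frac12$ in the first case and $\frac12e^{-L/\sigma}$ in the second. The logarithm of the ratio is

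$$\frac L\sigma=\frac{L\,\epsilon}{1+(L-1)\rho}>\epsilon. \tag{5}$$

Thus DPM violates $\epsilon$-DDP for every $\epsilon$ and $\tau$, already when $L=2$. Since $D_1$ determines $Q$, the violation persists if neighbors are read as fixed databases rather than random ones.

The choice $\tau=\sigma$ lies in $[1/\epsilon,L/\epsilon]$, and on this interval $\rho\to\frac12$ uniformly as $\eta\to0$. The loss in Eq. 5 therefore tends to $2L\epsilon/(L+1)$, which approaches $2\epsilon$ as $L$ grows.

### B. The Alternative Coefficient

Before deriving Eq. 2, Liu et al. introduce $\rho_{ij}$ through the likelihood ratio of a noisy copy of $D_j$ under two values of $D_i$ [9, Eq. 14]. That version vanishes when $D_i$ and $D_j$ are independent. With it, the theorem fails even for sums.

*Example 2:* Let $D$ be uniform on $\{000,011,101,110\}$, let every $C_i=\{1,2,3\}$, and let $Q=D_1+D_2+D_3$. The tuples are pairwise independent, so the alternative coefficients give $\sigma=1/\epsilon$. If $D_1=0$, then $Q$ is uniform on $\{0,2\}$. If $D_1=1$, then $Q=2$. The probabilities of a nonpositive output have ratio

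$$\frac{e^{2\epsilon}+1}{2}=e^\epsilon\cosh\epsilon>e^\epsilon .$$

From now on $\rho_{ij}$ means Eq. 2, which is also the version used in the experiments of [9].

## V. Mechanism Design for DDP

### A. Baseline Approach

Group privacy charges each tuple of $C_i$ its worst-case effect $\Delta Q_j$ on the answer [1], [3]. We show that it suffices to charge an average effect.

### B. Calibrating to the Mean

Define the *reach* of a value $u\in\mathcal D_j$ as the most that the answer can move when tuple $j$ is changed away from $u$:

$$r_j(u)=\sup\{\|Q(z)-Q(z')\| : z_j=u,\ \ z,z'\text{ agree outside position } j\}.$$

Thus $\sup_u r_j(u)=\Delta Q_j$. The *mean sensitivity* is

$$M^Q=\max_i\,\sup_b\sum_{j\in C_i}\mathbb E\left[r_j(D_j)\mid D_i=b\right]. \tag{6}$$

Like $DS^Q$, it uses only the pairwise conditional distributions. It involves neither the noise scale nor a norm on the tuples.

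**Theorem 1.** *For every query $Q$ on an arbitrary product domain and every joint distribution of the tuples, the mechanism $Q(D)+Lap(\sigma)$ gives $\epsilon$-DDP whenever $\sigma\ge M^Q/\epsilon$.*

*Proof:* Let $X,Y$ be dependent neighbors at $i$ with $Y_i=b$, and fix a possible value $x$ of $X$. Turn $Y$ into $x$ by overwriting the tuples of $C_i$ one at a time. Tuple $j$ still holds $Y_j$ when its turn comes, so that step moves the answer by at most $r_j(Y_j)$. Hence

$$\mathbb E\,\|Q(Y)-Q(x)\|\;\le\;\sum_{j\in C_i}\mathbb E\left[r_j(D_j)\mid D_i=b\right]\;\le\;\epsilon\sigma. \tag{7}$$

For any output $s$, apply Jensen's inequality, and then the triangle inequality with Eq. 7:

$$\mathbb E\,e^{-\|s-Q(Y)\|/\sigma}\;\ge\;e^{-\mathbb E\|s-Q(Y)\|/\sigma}\;\ge\;e^{-\epsilon}\,e^{-\|s-Q(x)\|/\sigma}. \tag{8}$$

Averaging over $x$ with the distribution of $X$ gives $p_Y(s)\ge e^{-\epsilon}p_X(s)$ by Eq. 1. Integrating over $S$ gives Eq. 4. ■

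### C. Privacy and Utility Guarantees for DPM

Call $Q$ *proportional* if, for every $j$ and all $z,z'$ that agree outside position $j$,

$$\|Q(z)-Q(z')\|\le\frac{\|z_j-z'_j\|}{\Delta D_j}\,\Delta Q_j. \tag{9}$$

This is the property used without being stated in [9, Appendix E]. It holds for the identity query, for sums with scalar weights, and for every query on two-valued tuples.

It also holds when the tuples are scalars and $Q$ is affine in each one separately. In that case $Q(z)-Q(z')=(z_j-z'_j)\,g(z_{-j})$ for some function $g$, so $\Delta Q_j=\Delta D_j\sup\|g\|$. This covers the sum, subtraction and multiplication queries of [9, Section VI].

**Corollary 1.** *For every joint distribution and every $\tau>0$:*

1. *If $Q$ is proportional, DPM gives $\epsilon$-DDP, exactly as asserted in [9].*
2. *For every $Q$, DPM gives $\epsilon$-DDP once $f_j$ and $\Delta D_j$ in Eq. 2 are replaced by $r_j$ and $\Delta Q_j$. (Tuples with $\Delta Q_j=0$ contribute zero to Eq. 3.)*
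3. *For every $Q$, the unmodified DPM gives $2\epsilon$-DDP.*

*Proof:* By Theorem 1, it suffices to show $M^Q\le DS^Q$ in parts 1 and 2, and $M^Q\le2DS^Q$ in part 3. We compare Eq. 6 with Eq. 3 term by term. For $j=i$ we have $r_i\le\Delta Q_i=\rho_{ii}\Delta Q_i$. For $j\ne i$ we use Jensen's inequality, conditionally on $D_i=b$, in the form $\mathbb E Z\le\tau\log\mathbb E\,e^{Z/\tau}$.

1. Eq. 9 gives $r_j\le(\Delta Q_j/\Delta D_j)f_j$. Taking $Z=f_j(D_j)$ gives $\mathbb E[r_j(D_j)\mid D_i=b]\le\rho_{ij}\Delta Q_j$.
2. Taking $Z=r_j(D_j)$ gives the same bound for the modified coefficient.
3. The triangle inequality gives $\Delta D_j\le2f_j(u)$ for every $u$. Hence $\rho_{ij}\ge\frac12$, and $r_j\le\Delta Q_j\le2\rho_{ij}\Delta Q_j$. ■

Example 1 shows that the hypothesis in part 1 cannot be dropped and that no constant below 2 works in part 3.

In parts 1 and 2 we proved $M^Q\le DS^Q$, so in those cases Theorem 1 never needs more noise than DPM. In Example 1 it gives the scale $L/\epsilon$, and the loss $L/\sigma$ computed there shows that no smaller scale is private.

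## VI. Related Work

Kifer and Machanavajjhala studied inference from dependent tuples [7] and introduced the Pufferfish framework [8]. DDP, DPM and the idea of summing pairwise contributions are due to Liu et al. [9], and our reach adapts their farthest-point distance. Their derivation factors a two-tuple likelihood ratio, bounds each factor, removes the dependence on the output, and passes to general queries by integrating partial derivatives. Eqs. 7 and 8 replace all of these steps. Later work, such as that of Maughan and Near [10], invokes the result without reproving it. We know of no other proof and no earlier counterexample.

The closest short arguments use couplings. Song, Wang and Chaudhuri [12] calibrate Laplace noise to the $\infty$-Wasserstein distance between the conditional distributions of the answer. Their theorem does not imply Corollary 1. To see this, take the data of Example 1 with $L=2$, $\eta=2/3$ and the sum query. Given $D_1=\pm1$, the answer is $\pm2$ with probability $2/3$. Every coupling therefore moves some mass a distance of $4$, whereas $DS^Q=2+2\rho<4$.

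Ding [2, Theorem 2] relaxes the Wasserstein condition to a conditional exponential moment of the transport distance, and Yang et al. [13] develop this into a calibration algorithm. The exponential moment of a sum is not determined by the distributions of its terms, so that route leaves the step from pairs to many tuples open. Eq. 8 needs only a first moment, which makes the step immediate. Ghosh and Kleinberg [5] give bounds of a different kind, for differentially private mechanisms under restricted correlations.

Our ingredients are standard. Overwriting one tuple at a time is the usual group privacy argument [3]. Bounding a mixture density from below by Jensen's inequality is the basic step of variational inference [6]. Value-dependent sensitivities appear in local sensitivity [11] and individual privacy accounting [4]. The distribution in Example 2 is Bernstein's classical example of pairwise independence. Our contribution is to combine these tools into a proof and correction of the theorem of [9].

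## VII. Discussions and Limitations

- We have not proved the printed theorem for all queries, because it is false. Parts 1, 2 and 3 of Corollary 1 change, respectively, only the class of queries, only the coefficient, and only the privacy budget.
- The possible saving in noise is limited. The triangle inequality gives $r_j\ge\Delta Q_j/2$, just as it gives $\rho_{ij}\ge\frac12$. Both $M^Q$ and $DS^Q$ are therefore at least half the group sensitivity bound $\max_i\sum_{j\in C_i}\Delta Q_j$.
- Definition 1 holds the tuples outside $C_i$ fixed. If $D_{C_i}$ is independent of those tuples, averaging over them gives the Pufferfish guarantee
$$P(\mathcal A(D)\in S\mid D_i=a)\le e^\epsilon P(\mathcal A(D)\in S\mid D_i=b). \tag{10}$$
This independence can always be arranged by enlarging $C_i$, if necessary to all indices. It is not enough for $D_i$ alone to be independent of the outside tuples, even when the query is linear (Appendix B).

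## VIII. Conclusion

Pairwise information suffices to calibrate Laplace noise under arbitrary dependence, provided that distances are measured through the query. Jensen's inequality reduces the privacy loss to an expected distance, and linearity of expectation splits that distance among the tuples. This gives a short proof of a corrected form of the main theorem of [9], and it identifies the worst-case guarantee of the original mechanism as $2\epsilon$.

## Appendix

### A. Existence of the Scale $\tau=\sigma$

The supremum in Eq. 2 is a finite-valued supremum of convex functions of $1/\tau$. It is therefore convex in $1/\tau$, and hence continuous for $\tau>0$. Since $\frac12\le\rho_{ij}\le1$, the continuous function $\tau\mapsto DS^Q/\epsilon$ stays between two positive constants. By the intermediate value theorem it has a fixed point.

### B. Averaging over Tuples Outside $C_i$

Let $B,U,V$ be independent fair bits, and put

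$$D_1=2B+U,\qquad D_2=2B+V,\qquad D_3=B\oplus V,\qquad Q=7D_1+D_2+2D_3 .$$

The domains are $\{0,1,2,3\}$, $\{0,1,2,3\}$ and $\{0,1\}$, so the sensitivities are $21$, $3$ and $2$. The tuples $D_1$ and $D_3$ are independent. Take $C_1=\{1,2\}$, $C_2=\{1,2,3\}$ and $C_3=\{2,3\}$.

With $\tau=1$, Eq. 2 gives $\rho_{23}=\rho_{32}=1$ and

$$\rho_{12}=\rho_{21}=\rho:=\tfrac13\log\frac{e^2+e^3}{2}.$$

The three sums in Eq. 3 are $21+3\rho\approx23.62$, $21\rho+5\approx23.34$ and $5$. Choose $\epsilon=21+3\rho$, so that $\sigma=1=\tau$.

Given $D_1=0$, the answer is uniform on $\{0,3\}$. Given $D_1=3$, it is uniform on $\{24,25\}$. The probabilities of a nonpositive output have log-ratio

$$24+\log\frac{1+e^{-3}}{1+e^{-1}}\approx23.74>\epsilon ,$$

so Eq. 10 fails.
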